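\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\sign}{sign}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title[Exact sign coherence in TEAM-IV]{Exact Sign Coherence of Valid Instruments at Every Stationary Point of Window-Specific MCP Fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
TEAM-IV groups candidate instruments by fitting minimax concave penalized (MCP) regressions on overlapping windows and comparing the signs of the estimated direct effects. Its supporting theorem shows that, in one window of fixed size with an exactly homogeneous first stage, a global minimizer asymptotically gives the valid instruments a common sign up to a tolerance. We prove that the signs agree exactly, and that they do so at every stationary point. When the instruments fall into separated groups, we find all stationary points: each is either the oracle fit for one group or a point at which the penalty is flat in every coordinate. With the instruments outside a window retained as controls, the results hold in finite samples and simultaneously across windows. They allow unequal first-stage coefficients, correlated instruments, and a number of instruments proportional to the sample size. No convexity, majority or plurality condition is used. Examples show that the required penalty level, the required separation, and the one additional design condition needed when the invalid effects are not grouped are all of the correct order. As a consequence, the valid set is recovered exactly as a team as soon as it has two members.
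\end{abstract}

\maketitle

\section{Introduction}

\subsection{Instrumental Variables and Invalid Instruments}
An instrumental variable (IV) identifies the effect of an exposure on an outcome when it predicts the exposure, is unrelated to unmeasured confounders, and has no direct effect on the outcome. Two-stage least squares (2SLS) is then the usual estimator. In Mendelian randomization, many candidate instruments are available and some of them are expected to have direct effects. The analyst must therefore decide from the data which instruments to trust.

\subsection{Sign Coherence in TEAM-IV}
TEAM-IV \citep{ab2026} orders the candidates and fits a regression with the MCP of \citet{zhang2010} in each window of consecutive instruments. Instruments whose estimated direct effects tend to vanish together form a team. The method depends on the valid instruments in a window being treated alike, a property called \emph{sign coherence}.

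Theorem 9.1 of \citet{ab2026} establishes a version of this property, with four restrictions.
\begin{enumerate}
\item It concerns a global minimizer. The objective is not convex, and coordinate descent \citep{breheny2011} can stop at other stationary points.
\item It classifies signs with a fixed tolerance and assumes that the fitted shift avoids the tolerance boundary. The teams, however, are defined by exact zeros.
\item It is asymptotic and treats one prespecified window of fixed size.
\item It assumes that the fitted first-stage coefficients in the window are exactly equal.
\end{enumerate}

\subsection{Existing Results}
Grouping instruments by their ratio estimands underlies the majority and plurality rules of \citet{kang2016}, \citet{guo2018} and \citet{windmeijer2021}. The closest analysis of the MCP is that of \citet{lin2024}. They show that each group defines an observationally equivalent model. They then prove selection consistency within a class of local solutions computed along a path, assuming the plurality rule, separation between all groups, and a lower bound on the concavity parameter. Their theory allows individually weak instruments, which ours does not, but it does not describe arbitrary stationary points. More recently, \citet{wang2026} studied constrained global minimizers of a related objective for imaging outcomes, and \citet{deaner2026} characterized the limits of lasso fits with a fixed number of instruments.

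In ordinary sparse regression, local solutions of nonconvex objectives have been studied by \citet{zhangzhang2012}, \citet{loh2015,loh2017} and \citet{feng2019}. Those results use restricted curvature to place the relevant solutions near a single target. Here the loss is constant along a line, and each group of instruments has its own local minimizer. We borrow from that literature the comparison of a stationary point with an oracle fit (Lemma~\ref{lem:near}). Our objective is also related to the mean-shift formulation of robust regression \citep{she2011}.

\subsection{Contributions}
We address all four restrictions. First, we prove a deterministic result, Theorem~\ref{thm:det}, which gives exact sign coherence at every stationary point of a window of any size. When all groups are separated, it also lists the stationary points. To our knowledge this is the first complete description of the stationary points of the MCP objective with invalid instruments. The main new step is Lemma~\ref{lem:far}, which excludes stationary points between groups without any loss depending on the dimension.

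Second, we apply this result to the original TEAM-IV objective. We obtain the exact form of the earlier theorem, together with a necessary and sufficient condition for coherence. That condition can fail when valid instruments have unequal strengths.

Third, we show that this failure disappears if the ordinary projected exposure is used and the remaining instruments are kept as controls. Theorem~\ref{thm:main} gives finite-sample coherence for this objective across windows, at penalty levels of order $\sqrt{\log L/n}$ for $L$ instruments and $n$ observations. Corollary~\ref{cor:teams} deduces exact recovery of the valid team, and Section~\ref{sec:sharp} shows that the conditions on the penalty and the separation are sharp in order.

\section{Window-Specific MCP Fits}

We use the linear model
\[
y=d\beta^\star+Z\alpha^\star+\epsilon,\qquad d=Z\gamma^\star+\nu,
\]
where $Z\in\mathbb R^{n\times L}$ has full column rank and every $\gamma_j^\star$ is nonzero. Put $c_j=\alpha_j^\star/\gamma_j^\star$. The level sets of $j\mapsto c_j$ are the \emph{ratio classes}, and the valid set is $G^\star=\{j:c_j=0\}$. We write $\Omega=(Z^\top Z/n)^{-1}$. For a matrix, $\norm{\cdot}_\infty$ is the largest absolute row sum.

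\subsection{Original and controlled objectives}
The MCP is
\[
p(t)=\int_0^{|t|}(\lambda-u/\psi)_+\,du,\qquad \lambda>0,\quad \psi\ge1 .
\]
It equals $\psi\lambda^2/2$ when $|t|\ge\psi\lambda$. Let $W\subseteq\{1,\dots,L\}$ be a window of size $w$, and let $\widehat d_{\rm hom}$ be the projection of $d$ on $Z\one$. The \emph{original} objective of \citet{ab2026} is
\[
\frac1{2n}\norm{y-Z_W\alpha-P_{Z_W}\widehat d_{\rm hom}\beta}_2^2+\sum_{j\in W}p(\alpha_j).
\]
We also consider the \emph{controlled} objective
\[
\min_\theta\frac1{2n}\norm{y-Z_W\alpha-Z_{W^c}\theta-P_Zd\,\beta}_2^2+\sum_{j\in W}p(\alpha_j).
\]
When $W$ contains all instruments, the latter is equivalent to the objective of \citet{lin2024}.

Up to an additive constant, both objectives have the form
\begin{equation}\label{eq:Q}
Q(\alpha,\beta)=\tfrac12h^\top Kh+\sum_{j\in W}p(\alpha_j),\qquad
h=x(\beta)-\alpha,\qquad x(\beta)=\hG-\hg\beta .
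\end{equation}
For the original objective, $K=Z_W^\top Z_W/n$, and $\hG,\hg$ are the coefficients from regressing $y$ and $\widehat d_{\rm hom}$ on $Z_W$. For the controlled objective, $K^{-1}=\Omega_{WW}$, and $\hG,\hg$ are the entries in $W$ of the coefficients from regressing $y$ and $d$ on all of $Z$.

We orient the columns so that $\hg_j>0$, and all signs refer to this orientation. Reorienting does not change the eigenvalues of $K$, the norm $\norm{K^{-1}}_\infty$, or the ratio estimates $r_j=\hG_j/\hg_j$. Note that $x_j(\beta)=\hg_j(r_j-\beta)$.

\subsection{Stationary points}
Put $g=Kh$. A point $(\alpha,\beta)$ is \emph{stationary} if
\[
\hg^\top g=0,\qquad
g_j=\sign(\alpha_j)(\lambda-|\alpha_j|/\psi)_+\ \text{ if }\alpha_j\ne0,\qquad
|g_j|\le\lambda\ \text{ if }\alpha_j=0 .
\]
Every local minimizer and every coordinatewise minimizer is stationary. At a stationary point,
\begin{equation}\label{eq:facts}
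g_j\alpha_j\ge0,\qquad |g_j|\le\lambda,\qquad
g_j\neq0\Rightarrow|\alpha_j|<\psi\lambda,\qquad
0<|\alpha_j|\le\lambda/2\Rightarrow|g_j|\ge\lambda/2 .
\end{equation}
A point is \emph{coherent} on a set if $\sign(\alpha_j)\in\{-1,0,1\}$ is constant on that set.

Two kinds of points will arise. A \emph{plateau point} has $\alpha=x(\beta)$ and $|\alpha_j|\ge\psi\lambda$ for all $j$. Such points are stationary and have $Q=w\psi\lambda^2/2$.

For nonempty $C\subseteq W$, the \emph{$C$-fit} $(\alpha^C,\beta^C)$ minimizes $h^\top Kh$ subject to $\alpha_C=0$. Write $h^C,g^C$ for the corresponding vectors, and let $H=\{(K^{-1})_{CC}\}^{-1}$. Then $g^C$ vanishes outside $C$, $\hg^\top g^C=0$, and
\begin{equation}\label{eq:fit}
\beta^C=\frac{\hg_C^\top H\hG_C}{\hg_C^\top H\hg_C},\qquad g^C_C=Hx_C(\beta^C).
\end{equation}
For the controlled objective, $\beta^C$ is the 2SLS estimate that uses $C$ as excluded instruments and all other instruments as covariates.

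\begin{lemma}[Criterion for a local minimizer]\label{lem:strict}
If $\norm{g^C}_\infty<\lambda$ and $|\alpha^C_k|>\psi\lambda$ for all $k\in W\setminus C$, then the $C$-fit is a strict local minimizer of $Q$.
\end{lemma}

\begin{proof}
For a small perturbation $(v,\tau)$, the penalty is unchanged outside $C$, and the change in $Q$ is
\[
\tfrac12(v+\hg\tau)^\top K(v+\hg\tau)+\sum_{j\in C}\{p(v_j)-g^C_jv_j\}.
\]
Each summand is positive for small $v_j\neq0$. The change is therefore positive unless $v_C=0$ and $v+\hg\tau=0$, which forces $\tau=0$ and $v=0$.
\end{proof}

\subsection{Construction of teams}
Given an ordering of the instruments, TEAM-IV uses every run of consecutive instruments of odd length at least three. A window gives a pair $j\ne k$ of its members the score $+1$ if both fitted coefficients are zero, $-1$ if their signs differ, and $0$ otherwise. With $T_{jk}$ the total score, the team of instrument $j$ is $G_j=\{j\}\cup\{k\neq j:T_{jk}>0\}$.

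\section{Stationary Points within a Window}

This section concerns the general objective \eqref{eq:Q}. The lemmas and the theorem are deterministic.

\subsection{Isolated sets}

\begin{assumption}[Design and scales]\label{ass:det}
The eigenvalues of $K$ lie in $[\Lambda^{-1},\Lambda]$ for some $\Lambda\geq1$. The numbers $\eta$ and $\Delta$ satisfy
\[
0<\eta\le\frac{\lambda}{16\Lambda},\qquad \Delta\ge(6\psi+72\Lambda)\lambda .
\]
\end{assumption}

We call a nonempty set $C\subseteq W$ \emph{isolated} if
\begin{enumerate}
\item[(I1)] $\hg_i|r_j-r_k|\le\eta$ for all $i,j,k\in C$;
\item[(I2)] $\norm{g^C}_\infty\le\eta$ and $\norm{h^C}_\infty\le\eta$;
\item[(I3)] $\min(\hg_j,\hg_k)|r_j-r_k|\ge\Delta$ for all $j\in C$ and $k\in W\setminus C$.
\end{enumerate}
The first two conditions bound the noise coordinatewise. The third separates $C$ from the other instruments.

In the next three lemmas, Assumption~\ref{ass:det} holds and $C$ is isolated. Indices $k\notin C$ range over $W\setminus C$. Let $b$ be the ratio estimate of a member of $C$ with the smallest $\hg_j$, and put
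\[
\rho=\frac{\eta}{\max_{j\in C}\hg_j},\qquad a_k=|x_k(b)|=\hg_k|r_k-b|\quad(k\notin C).
\]
For $j\in C$ and $k\notin C$, conditions (I1) and (I3) give
\begin{equation}\label{eq:basic}
|r_j-b|\le\rho,\qquad \hg_j\rho\le\eta,\qquad a_k\ge\Delta,\qquad \hg_j|r_k-b|\ge\Delta .
\end{equation}
Take $j$ with the largest $\hg_j$ in the last inequality, and note that $\Delta/\eta\ge1000\Lambda$. This yields
\begin{equation}\label{eq:small}
|r_k-b|\ge1000\Lambda\rho,\qquad
\max(\Lambda\hg_k\rho,\ \eta)\le\frac{a_k}{1000},\qquad
\psi\lambda\le\frac{a_k}6 .
\end{equation}

\subsection{Localization of stationary points}

\begin{lemma}[The oracle fit]\label{lem:oracle}
We have $|\beta^C-b|\le\Lambda\rho$ and $|\alpha_k^C-x_k(b)|\le a_k/500$ for $k\notin C$. The $C$-fit is a strict local minimizer whose zero set is exactly $C$, and
\[
0\le Q(\alpha^C,\beta^C)-\tfrac12(w-|C|)\psi\lambda^2\le\tfrac12|C|\eta^2 .
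\]
\end{lemma}

\begin{proof}
The eigenvalues of $H$ lie in $[\Lambda^{-1},\Lambda]$. By \eqref{eq:fit} and Cauchy--Schwarz,
\[
|\beta^C-b|\le\left\{\frac{x_C(b)^\top Hx_C(b)}{\hg_C^\top H\hg_C}\right\}^{1/2}
\le\Lambda\frac{\norm{x_C(b)}_2}{\norm{\hg_C}_2}\le\Lambda\rho .
\]
Since $\alpha_k^C=x_k(\beta^C)-h_k^C$, the second bound follows from (I2) and \eqref{eq:small}. In particular $|\alpha^C_k|>\psi\lambda$, so Lemma~\ref{lem:strict} applies. The quadratic term equals $\frac12\sum_{j\in C}g_j^Ch_j^C\le\frac12|C|\eta^2$.
\end{proof}

\begin{lemma}[Uniqueness near the oracle fit]\label{lem:near}
The only stationary point with $|\beta-b|\le3\Lambda\rho$ is the $C$-fit.
\end{lemma}

\begin{proof}
Put $\tau=\beta-\beta^C$, $f=h-h^C$ and $u=g-g^C=Kf$. Then $|\tau|\le4\Lambda\rho$ and $\alpha-\alpha^C=-\hg\tau-f$. Because $\hg^\top u=0$,
\begin{equation}\label{eq:compare}
\Lambda^{-1}\norm f_2^2\le u^\top f=\sum_{j\in W}-u_j(\alpha_j-\alpha^C_j).
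\end{equation}
We show that the $j$th summand is at most $f_j^2/(2\Lambda)$.

Let $j\in C$. The summand is $g_j^C\alpha_j-g_j\alpha_j$, and $\hg_j|\tau|\le4\Lambda\eta\le\lambda/4$. If $|\alpha_j|\le\lambda/2$, the summand is nonpositive by \eqref{eq:facts} and (I2). If $|\alpha_j|>\lambda/2$, then $|f_j|\ge|\alpha_j|-\lambda/4\ge|\alpha_j|/2$, and the summand is at most
\[
\eta|\alpha_j|\le\frac{2\eta}{\lambda}\alpha_j^2\le\frac{8\eta}\lambda f_j^2\le\frac{f_j^2}{2\Lambda}.
\]

Let $k\notin C$. Then $u_k=g_k$, so we may assume $g_k\ne0$ and hence $|\alpha_k|<\psi\lambda\le a_k/6$. Lemma~\ref{lem:oracle} and \eqref{eq:small} give $|\alpha_k-\alpha_k^C|\le2a_k$ and
\[
|f_k|\ge|\alpha_k^C|-|\alpha_k|-\hg_k|\tau|
\ge a_k\left(1-\tfrac1{500}-\tfrac16-\tfrac4{1000}\right)\ge\frac{a_k}2 .
\]
The summand is therefore at most $2\lambda a_k\le(8\lambda/\Delta)f_k^2\le f_k^2/(2\Lambda)$.

Now \eqref{eq:compare} forces $f=0$, so $g=g^C$. For $j\in C$ we have $|\alpha_j|=\hg_j|\tau|\le\lambda/4$ and $|g_j|\le\eta<\lambda/2$. By \eqref{eq:facts}, $\alpha_j=0$. Hence $\tau=0$ and $\alpha=\alpha^C$.
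\end{proof}

\begin{lemma}[Exclusion of intermediate stationary points]\label{lem:far}
Let $(\alpha,\beta)$ be stationary with $|\beta-b|>3\Lambda\rho$, and suppose that
\begin{equation}\label{eq:basin}
|\beta-b|\le2|\beta-r_k|\qquad\text{for all }k\notin C .
\end{equation}
Then $(\alpha,\beta)$ is a plateau point.
\end{lemma}

\begin{proof}
Put $E=g^\top h=h^\top Kh$ and $N=g^\top x(\beta)$. Since $x(\beta)=h+\alpha$ and $g_j\alpha_j\ge0$,
\[
N=E+\sum_jg_j\alpha_j\ge E\ge0 .
\]
Both $\norm g_2^2$ and $\norm h_2^2$ are at most $\Lambda E$. Consequently,
\begin{equation}\label{eq:cancel}
\sum_j|g_jx_j(\beta)|\le\norm g_2\norm h_2+\sum_jg_j\alpha_j\le\Lambda E+(N-E)\le\Lambda N .
\end{equation}
On the other hand, $\hg^\top g=0$ gives $N=g^\top x(b)$. We bound this second expression for $N$.

For $j\in C$, we have $|x_j(b)|\le\hg_j\rho$ and $|x_j(\beta)|\ge\hg_j(3\Lambda-1)\rho\ge2\Lambda\hg_j\rho$. By \eqref{eq:cancel},
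\[
\sum_{j\in C}|g_jx_j(b)|\le\frac1{2\Lambda}\sum_{j\in C}|g_jx_j(\beta)|\le\frac N2 .
\]
For $k\notin C$, condition \eqref{eq:basin} gives $|r_k-b|\le3|r_k-\beta|$, that is, $|x_k(\beta)|\ge a_k/3$. If $g_k\ne0$, then $|h_k|\ge a_k/3-\psi\lambda\ge a_k/6$, and so
\[
|g_kx_k(b)|\le\lambda a_k\le\frac{36\lambda}\Delta h_k^2 .
\]
Summing over all coordinates gives
\[
N\le\left(\frac12+\frac{36\Lambda\lambda}\Delta\right)N .
\]
The factor is less than one by Assumption~\ref{ass:det}. Hence $N=E=0$, so $h=g=0$ and $\alpha=x(\beta)$. The bounds above show that no $x_j(\beta)$ is zero. Stationarity with $g=0$ then requires $|\alpha_j|\ge\psi\lambda$ for every $j$.
\end{proof}

\subsection{Exact sign coherence}

\begin{theorem}[Sign coherence at every stationary point]\label{thm:det}
Suppose Assumption~\ref{ass:det} holds.
\begin{enumerate}
\item[(a)] Let $C$ be isolated and let $\Delta\ge2\lambda\norm{K^{-1}}_\infty$. Then every stationary point either is the $C$-fit, whose zero set is exactly $C$, or has coefficients $\alpha_j$, $j\in C$, that are all nonzero and of one sign.
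\item[(b)] Let $W$ be partitioned into isolated blocks, with no condition on $\norm{K^{-1}}_\infty$. Then the stationary points are exactly the fits of the blocks and the plateau points. Each of them is coherent on every block. A global minimizer exists, and each global minimizer is the fit of a block $C$ with
\[
|C|\ge\left(1-\frac{\eta^2}{\psi\lambda^2}\right)m\ge\frac{255}{256}\,m,
\]
where $m$ is the largest block size.
\end{enumerate}
Part (a) places no restriction on how the instruments outside $C$ are spaced among themselves.
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:near}, we may assume $|\beta-b|>3\Lambda\rho$. Then $x_j(\beta)$ has the sign of $b-\beta$ for every $j\in C$. If \eqref{eq:basin} holds, Lemma~\ref{lem:far} gives $\alpha=x(\beta)$, and the claim follows. Otherwise $|r_k-b|<\frac32|\beta-b|$ for some $k\notin C$. By \eqref{eq:basic}, every $j\in C$ then satisfies
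\[
|x_j(\beta)|\ge\tfrac23\Delta-\eta>\tfrac12\Delta\ge\lambda\norm{K^{-1}}_\infty\ge\norm{K^{-1}g}_\infty=\norm h_\infty .
\]
Thus $\alpha_j=x_j(\beta)-h_j$ has the sign of $b-\beta$.

(b) The listed points are stationary by Lemma~\ref{lem:oracle} and the definition of a plateau point. Conversely, let $(\alpha,\beta)$ be stationary. Choose $j$ minimizing $|\beta-r_j|$, and let $C$ be its block. For $k\notin C$, \eqref{eq:small} gives $2|\beta-r_k|\ge|r_k-r_j|\ge2\rho$. Therefore
\[
|\beta-b|\le|\beta-r_j|+\rho\le2|\beta-r_k|,
\]
which is \eqref{eq:basin}. Lemmas~\ref{lem:near} and~\ref{lem:far} show that the point is the $C$-fit or a plateau point.

We next check coherence. If two members $j,k$ of a block had opposite signs at a plateau point, then $\psi\lambda\le\hg_j|r_j-\beta|\le\hg_j|r_j-r_k|\le\eta$, which is impossible. At the $C$-fit, Lemma~\ref{lem:oracle} gives $\sign(\alpha_k^C)=\sign(r_k-b)$ outside $C$. Let $C'$ be another block, with quantities $b'$ and $\rho'$. Its ratio estimates lie in $[b'-\rho',b'+\rho']$, and $b$ lies outside this interval by \eqref{eq:small} applied to $C'$. The sign is therefore constant on $C'$.

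Finally, each block fit has a value $q<w\psi\lambda^2/2$. On the set $\{Q\le q\}$, the vector $h$ is bounded and some $|\alpha_j|$ is less than $\psi\lambda$. This bounds $\beta$ and then $\alpha$, so the set is compact and a global minimizer exists. It is not a plateau point, so it is the fit of a block $C$. Comparing it with the fit of a largest block through Lemma~\ref{lem:oracle} gives $|C|\psi\lambda^2\ge m(\psi\lambda^2-\eta^2)$.
\end{proof}

\subsection{Consequences for the original objective}

\begin{corollary}[Windows of fixed size]\label{cor:fixed}
Let $w$, $\psi$ and $\Lambda$ be fixed, with the eigenvalues of $K$ in $[\Lambda^{-1},\Lambda]$ with probability tending to one. Suppose that $\hG=\Gamma^\circ+O_p(n^{-1/2})$ and $\hg=\gamma^\circ+O_p(n^{-1/2})$ for fixed vectors with all $\gamma_j^\circ\ne0$. Let $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. With probability tending to one, the following statements hold.
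\begin{enumerate}
\item[(i)] Theorem~\ref{thm:det}(b) applies to the level sets of $\Gamma_j^\circ/\gamma_j^\circ$, and every global minimizer is the fit of a largest level set.
\item[(ii)] All stationary points are coherent on $W\cap G^\star$ if and only if $\Gamma_j^\circ/\gamma_j^\circ$ is constant on $W\cap G^\star$. If it is not constant, some strict local minimizer is incoherent on that set.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\Delta=(6\psi+72\Lambda)\lambda_n$, and take $\eta$ with $\sqrt n\,\eta\to\infty$ and $\eta/\lambda_n\to0$. Conditions (I1) and (I3) hold for each level set $C$ with probability tending to one. Let $b^\circ$ be the common ratio on $C$. The point with $\beta=b^\circ$, $\alpha_C=0$ and $\alpha_k=x_k(b^\circ)$ elsewhere has $h^\top Kh=O_p(n^{-1})$. Hence $h^C$ and $g^C$ are $O_p(n^{-1/2})$, which gives (I2). Since $w\eta^2/(\psi\lambda_n^2)\to0$, part (i) follows. If the ratio is constant on $W\cap G^\star$, that set lies in one block. Otherwise, the fit of a block containing one valid instrument is nonzero at another.
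\end{proof}

Consider first the setting of Theorem 9.1 of \citet{ab2026}. Their Assumptions 2 and 3 give $\hg=c_W^{-1}\one$ for a scalar $c_W\neq0$. In terms of the shift $t=(\beta-\beta^\star)/c_W$, they also give
\[
x(\beta)=\alpha_W^\star-t\one+O_p(n^{-1/2}),
\]
with a remainder that does not depend on $t$. Every stationary point satisfies $\norm{\alpha-x(\beta)}_\infty\le\lambda_n\norm{K^{-1}}_\infty$. All its valid coefficients are therefore within $O_p(\lambda_n)$ of $-t$, which already yields their theorem for any stationary point whose shift avoids the tolerance boundary.

If $\alpha^\star$ is fixed and the columns of $Z$ have bounded mean squares, Corollary~\ref{cor:fixed} applies in the parameter $t$, with $\Gamma^\circ=\alpha_W^\star$ and $\gamma^\circ=\one$. The valid instruments then have exactly the same sign at every stationary point. Neither the tolerance nor the conditions on the fitted shift in their Assumption 4 are needed. Moreover, the shift at a global minimizer is within $O_p(n^{-1/2})$ of a most frequent entry of $\alpha^\star_W$.

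Now drop those assumptions. Let $L$ be fixed, and let the observations be i.i.d.\ with finite fourth moments, errors orthogonal to the instruments, and $\Sigma=\mathbb E[z_iz_i^\top]$ positive definite. For the original objective,
\[
\Gamma^\circ=\Sigma_{WW}^{-1}\Sigma_{W\cdot}(\alpha^\star+\beta^\star\gamma^\star),\qquad
\gamma^\circ=\frac{\one^\top\Sigma\gamma^\star}{\one^\top\Sigma\one}\,\Sigma_{WW}^{-1}\Sigma_{W\cdot}\one .
\]
Whenever the entries of $\gamma^\circ$ are nonzero, part (ii) decides whether coherence holds. It holds if $\Sigma$ is compound symmetric with nonnegative correlation and $\gamma^\star$ is constant, because $\gamma^\circ$ and $\Gamma^\circ-\alpha_W^\star$ are then multiples of $\one$. If $\Sigma=I$, the blocks are the level sets of $\alpha_j^\star+\beta^\star\gamma_j^\star$. Coherence then fails whenever $\beta^\star\ne0$ and two valid instruments in the window have different strengths. For this reason we turn to the controlled objective.

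\section{Finite-Sample Sign Coherence across Windows}

Throughout this section we use the controlled objective and condition on $Z$. Let $\gamma_{\min}$ and $\gamma_{\max}$ be the extreme values of $|\gamma_j^\star|$, and put $R=\gamma_{\max}/\gamma_{\min}$.

\subsection{Sampling conditions and main result}
Fix a nonrandom collection $\mathcal S$ of $M\geq1$ nonempty sets, each contained in a ratio class. It lists the intersections of windows with classes that we wish to cover. Let $J$ be the union of the classes involved. For $\delta\in(0,1)$, put
\[
s=\sqrt{2\log(12LM/\delta)},\qquad
\Delta^\star=\min_{j\in J,\ k:\,c_k\ne c_j}\min(|\gamma_j^\star|,|\gamma_k^\star|)\,|c_j-c_k|,
\]
with $\Delta^\star=\infty$ if there is only one class. If $J=G^\star$, then $\Delta^\star\ge R^{-1}\min_{k\notin G^\star}|\alpha_k^\star|$.

\begin{assumption}[Design, errors and instrument strength]\label{ass:prob}\leavevmode
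\begin{enumerate}
\item[(i)] The eigenvalues of $Z^\top Z/n$ lie in $[\Lambda^{-1},\Lambda]$.
\item[(ii)] The pairs $(\epsilon_i,\nu_i)$ are independent. Each variable $X$ among $\nu_i$ and $\epsilon_i-c_j\nu_i$, $j\in J$, satisfies $\mathbb Ee^{tX}\le e^{\sigma^2t^2/2}$ for all $t$.
\item[(iii)] $\gamma_{\min}\ge2\sigma\sqrt{\Lambda/n}\,(s+\sqrt L/s)$.
\end{enumerate}
\end{assumption}

The errors may be heteroskedastic, and $\epsilon_i$ may depend on $\nu_i$ in any way. Define
\[
\lambda_-=\frac{96\Lambda^{3/2}R\sigma s}{\sqrt n},\qquad
\lambda_+=\frac{\Delta^\star}{24\psi+288\Lambda}.
\]

\begin{lemma}[Isolation of ratio classes]\label{lem:prob}
Suppose Assumption~\ref{ass:prob} holds and $\lambda_-\le\lambda_+$. With probability at least $1-\delta$, every $C\in\mathcal S$ satisfies (I1)--(I3), with $\eta=\lambda_-/(16\Lambda)$ and $\Delta=\Delta^\star/4$, in every window whose intersection with the class of $C$ is $C$.
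\end{lemma}

The proof is in Appendix~\ref{app:prob}.

\begin{theorem}[Finite-sample sign coherence]\label{thm:main}
Suppose Assumption~\ref{ass:prob} holds. With probability at least $1-\delta$, the following statements hold simultaneously for all $\lambda\in[\lambda_-,\lambda_+]$ and all windows $W$.
\begin{enumerate}
\item[(a)] Suppose $W\cap G^\star\in\mathcal S$ and $8\lambda\norm\Omega_\infty\le\Delta^\star$. At every stationary point, the valid instruments in $W$ have exactly the same sign. If that sign is zero, then the point is the 2SLS fit for $W\cap G^\star$, and every invalid instrument in $W$ has a nonzero coefficient.
\item[(b)] Suppose every nonempty intersection of $W$ with a ratio class belongs to $\mathcal S$. Then, with no condition on $\norm\Omega_\infty$, the stationary points are exactly the 2SLS fits for these intersections and the plateau points. All of them are coherent on every class. Each global minimizer is the fit for an intersection whose size is at least $255/256$ of the largest.
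\end{enumerate}
\end{theorem}

\begin{proof}
Since $K^{-1}=\Omega_{WW}$, the eigenvalues of $K$ lie in $[\Lambda^{-1},\Lambda]$ and $\norm{K^{-1}}_\infty\le\norm\Omega_\infty$. For $\lambda\in[\lambda_-,\lambda_+]$, the values of $\eta$ and $\Delta$ in Lemma~\ref{lem:prob} satisfy Assumption~\ref{ass:det}. The event in that lemma does not depend on $\lambda$. On it, apply Theorem~\ref{thm:det}.
\end{proof}

Because the theorem is uniform in $\lambda$, the penalty may be chosen from the data within the stated range, separately in each window.

\subsection{Choice of windows}
If the ordering is fixed or comes from a separate sample, there are at most $L^3$ intersections of windows with classes. Then $s$ is of order $\sqrt{\log(L/\delta)}$. Suppose that $\Lambda,R,\sigma,\psi$ and $1/\gamma_{\min}$ are bounded and that $\delta\geq1/n$. Then Assumption~\ref{ass:prob}(iii) holds for all $L\le n$ once $n$ is large. Part (b) thus requires only that $\Delta^\star$ exceed a constant multiple of $\sqrt{\log(L/\delta)/n}$, even when $L$ is proportional to $n$.

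If the ordering uses the same sample, take $\mathcal S$ to be all nonempty subsets of $G^\star$. Part (a) then covers every window that meets $G^\star$, with $s^2$ of order $|G^\star|+\log(L/\delta)$.

The term $|G^\star|$ can be removed when $\Omega$ is diagonally dominant. Suppose that $\Omega_{jj}-\sum_{k\ne j}|\Omega_{jk}|\ge1/B$ for all $j$. Then $\norm\Omega_\infty\le2\Lambda$, and $\norm{(\Omega_{CC})^{-1}}_\infty\le B$ for every $C$ by the bound of \citet{varah1975}. Take $\mathcal S=\{G^\star\}$. Conditions (I1) and (I3) pass to each $C=W\cap G^\star$. The bound $|\beta^C-b|\le\Lambda\rho$ used only (I1), so $\norm{x_C(\beta^C)}_\infty\le2\Lambda\eta$. By \eqref{eq:fit}, condition (I2) holds with $4\Lambda^2B\eta$ in place of $\eta$. Hence part (a) holds in all windows that meet $G^\star$, with $M=1$, once $\lambda_-$ is multiplied by $4\Lambda^2B$.

\subsection{Implications for team construction}

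\begin{corollary}[Exact recovery of the valid team]\label{cor:teams}
Suppose that the hypotheses of Theorem~\ref{thm:main}(a) hold in every window used by TEAM-IV that meets $G^\star$. On the event of that theorem, the following statements hold.
\begin{enumerate}
\item[(i)] Whichever stationary points are used, no team contains both a valid and an invalid instrument, and $T_{jk}\ge0$ for all valid $j\neq k$.
\item[(ii)] Suppose also that $L\ge3$, that $|G^\star|\ge2$, that the valid instruments are consecutive in the ordering, and that global minimizers are used. Then $G^\star$ is one of the teams.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(a), a valid and an invalid instrument are never both zero in a window, and two valid instruments never have different signs. This proves (i).

For (ii), suppose first that $|G^\star|$ is odd or $|G^\star|<L$. Then some window consists of $G^\star$ and at most one other instrument $k$. If $k$ is present, the set $\{k\}$ is isolated in this window: (I1) is trivial, its fit has $g=h=0$, and (I3) is symmetric. By Theorem~\ref{thm:det}(b), the global minimizer is the $G^\star$-fit. Hence $T_{jl}\ge1$ for all valid $j\neq l$, and $G_j=G^\star$ for every valid $j$.

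In the remaining case, $L$ is even and all instruments are valid. The global minimizer has $\alpha=0$ in both windows of size $L-1$. The team of the second instrument is therefore $G^\star$.
\end{proof}

When $G^\star\in\mathcal S$, sorting by the ratio estimates makes the valid instruments consecutive, by \eqref{eq:basic} and \eqref{eq:small}. The same is true, with probability at least $1-\delta$, of ratio estimates from a separate sample that satisfies the same conditions. For fixed $L$, Corollary~\ref{cor:fixed} and the same proof give the conclusions of Corollary~\ref{cor:teams}, with probability tending to one, for the original objective in the compound-symmetric regime of Section 3.4.

\section{Sharpness of the Conditions}\label{sec:sharp}

We show in turn that the lower limit on $\lambda$, the separation of order $\lambda$, and the factor $\norm{K^{-1}}_\infty$ are each needed. All examples use the controlled objective.

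\begin{proposition}[Necessary orders of magnitude]\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(a)] Let $Z^\top Z=nI$, $\nu=0$, and let the $\epsilon_i$ be i.i.d.\ $N(0,\sigma^2)$. Let all instruments be valid and be split into $L/3$ disjoint windows, each with strengths proportional to $(1,R,R)$. If $\psi\lambda\le R\sigma\sqrt{\log L/n}$, then with probability tending to one as $L\to\infty$, some window has an incoherent strict local minimizer.
\item[(b)] There are noiseless data with $K=I$ and $\Delta^\star=\lambda/2$ for which a strict local minimizer sets both valid and invalid coefficients to zero.
\item[(c)] For every even $m\ge16(\psi+1)^2$, there are noiseless data with $w=m+2$, $\Lambda=2$, $\hg=\one$ and $\norm{K^{-1}}_\infty=1+\sqrt m/2$ with the following properties. The valid set satisfies (I1) and (I2) for every $\eta>0$, and it satisfies (I3) with
\[
\Delta=\lambda\left(\tfrac12\norm{K^{-1}}_\infty-1\right).
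\]
Nevertheless, a global minimizer is incoherent on the valid set.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here $K=I$, $\hg=\gamma^\star$ and $\hG=\beta^\star\gamma^\star+e$, with independent $e_j\sim N(0,\sigma^2/n)$. Label a window $\{1,2,3\}$. Its $\{1\}$-fit has $g=0$ and $\alpha=(0,\,e_2-Re_1,\,e_3-Re_1)$. If $e_1>\psi\lambda/R$ and $e_2,e_3\le0$, Lemma~\ref{lem:strict} shows that this is an incoherent strict local minimizer. That event has probability at least $\frac14\{1-\Phi(\sqrt{\log L})\}$, which is of order $(L\log L)^{-1/2}$. The events for the $L/3$ windows are independent, so at least one occurs with probability tending to one.

(b) Take $\gamma^\star=\one$ and $\alpha^\star=(0,0,\lambda/2)$. The $W$-fit has $\alpha=0$ and $\norm g_\infty=\lambda/3$, so Lemma~\ref{lem:strict} applies.

(c) Let $\iota_1,\iota_2$ be the first two coordinate vectors. Let $u$ vanish in these coordinates and have its other $m$ entries equal to $\pm m^{-1/2}$, half of each sign. Set
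\[
K^{-1}=I+\tfrac12(\iota_1u^\top+u\iota_1^\top),\qquad
v=\frac{\lambda\sqrt m}2u,\qquad
r=\frac{\lambda\sqrt m}4(\iota_1+\iota_2)+v .
\]
These values arise from $Z^\top Z/n=K$, $\epsilon=\nu=0$, $\gamma^\star=\one$, $\beta^\star=r_1$ and $\alpha^\star=r-r_1\one$. The valid set is $\{1,2\}$, and its fit has $g=h=0$. The eigenvalues of $K^{-1}$ lie in $[1/2,3/2]$. The entries of $v$ outside the valid set are $\pm\lambda/2$, so (I3) holds with $\Delta=\lambda(\sqrt m/4-1/2)$, as claimed.

Consider the incoherent point $\beta=0$, $\alpha=r_2\iota_2$. It has $h=r_1\iota_1+v=K^{-1}v$, and its objective value is
\[
q=\frac{m\lambda^2}8+\frac{\psi\lambda^2}2 .
\]
We show that no point has a smaller value. The submatrix of $K^{-1}$ on coordinates $2,\dots,w$ is the identity, so $h^\top Kh\ge\sum_{j\ge2}h_j^2$ for all $h$. Therefore
\[
Q(\alpha,\beta)\ge\sum_{j\ge2}\phi(r_j-\beta),\qquad \phi(t)=\min_a\{\tfrac12(t-a)^2+p(a)\}.
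\]
The function $\phi$ is nondecreasing in $|t|$. It equals $t^2/2$ for $|t|\le\lambda$ and $\psi\lambda^2/2$ for $|t|\ge\psi\lambda$. If $|\beta|\le\lambda/2$, the sum equals $q+m\beta^2/2$. If $|\beta|>\lambda/2$, half of the invalid instruments have $|r_j-\beta|\ge\lambda$, and the sum is at least $m\lambda^2/4\ge q$.
\end{proof}

For fixed $\psi$ and $\Lambda$, part (a) matches the order $R\sigma\sqrt{\log L/n}$ of $\lambda_-$. For large $m$, the valid set in part (c) is isolated. The constant $2$ in Theorem~\ref{thm:det}(a) therefore cannot be replaced by any constant below $1/2$, even for global minimizers. Thus, an eigenvalue bound suffices when the invalid instruments form separated groups, but it does not suffice in general.

\section{Discussion}

Under the conditions above, sign coherence does not depend on which stationary point an algorithm finds. A poor solution can cause a window to miss the valid instruments, but it cannot split them or pair them with an invalid one. When all classes are separated, the local minimizers that have zero coefficients correspond one-to-one to the ratio classes in the window.

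Several limitations remain. The numerical constants are conservative, and we have not shown that unrestricted cross-validation selects a penalty in $[\lambda_-,\lambda_+]$. The required penalty grows with the strength ratio $R$. Proposition~\ref{prop:sharp}(a) shows that this is unavoidable for a statement about all stationary points, so very weak instruments call for results about particular solutions, such as those of \citet{lin2024}.

Finally, recovering $G^\star$ as a team does not by itself say which team is valid. That choice needs an identifying assumption, and we make no claim about the cross-validation and union steps of TEAM-IV. Suppose that the hypotheses of Theorem~\ref{thm:main}(b) hold in every window, in addition to those of Corollary~\ref{cor:teams}(ii). Then each team lies within one class. Under the plurality rule the largest team is $G^\star$, and 2SLS based on it is the oracle estimator.

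\appendix

\section{Isolation of Ratio Classes}\label{app:prob}

We prove Lemma~\ref{lem:prob}. Conditions (I1)--(I3) do not depend on the orientation of the columns, so we keep the original orientation and use absolute values. Here $\hG$ and $\hg$ denote the full coefficient vectors in $\mathbb R^L$.

We use the following consequence of \citet[Theorem 2.1]{hsu2012}. If $X\in\mathbb R^m$ satisfies $\mathbb E\exp(a^\top X)\le\exp(\sigma^2\norm a_2^2/2)$ for all $a$, then
\begin{equation}\label{eq:hkz}
\mathbb P\{\norm X_2>\sigma(\sqrt m+s)\}\le e^{-s^2/2}.
\end{equation}

\subsection{A high-probability event}
Fix $C\in\mathcal S$, with size $m$ and common ratio $c$. Put $b^\star=\beta^\star+c$ and
\[
e=\Omega Z^\top(\epsilon-c\nu)/n,\qquad \tilde e=\hg-\gamma^\star=\Omega Z^\top\nu/n .
\]
The model gives
\begin{equation}\label{eq:decomp}
\hG_k-\hg_kb^\star=\gamma_k^\star(c_k-c)+e_k .
\end{equation}
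Let $H=(\Omega_{CC})^{-1}$ and $\norm a_H^2=a^\top Ha$. Define
\[
\zeta=\sigma s\sqrt{\Lambda/n},\qquad q=\sigma(\sqrt m+s)/\sqrt n ,
\]
so that $\eta=6R\zeta$. Let $\mathcal A\subset\mathbb R^m$ consist of the $m$ coordinate vectors and the $L$ columns of $\Omega_{C\cdot}$. Each $a\in\mathcal A$ has $\norm a_H^2\le\Lambda$. For the columns this follows from $\Omega_{kC}(\Omega_{CC})^{-1}\Omega_{Ck}\le\Omega_{kk}$.

For fixed $v\in\mathbb R^L$, the variables $v^\top e$ and $v^\top\tilde e$ are sub-Gaussian with variance parameter $\sigma^2v^\top\Omega v/n$. In particular, \eqref{eq:hkz} applies to $\sqrt nH^{1/2}e_C$ and $\sqrt nH^{1/2}\tilde e_C$. The bounds
\begin{gather*}
\norm e_\infty\le\zeta,\qquad\norm{\tilde e}_\infty\le\zeta,\qquad
\norm{e_C}_H\le q,\qquad\norm{\tilde e_C}_H\le q,\\
|a^\top He_C|\le\norm a_H\,\sigma s/\sqrt n\qquad\text{for all }a\in\mathcal A\cup\{\gamma_C^\star\}
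\end{gather*}
therefore all hold except with probability at most $(8L+4)e^{-s^2/2}\le\delta/M$. We work on the intersection of these events over $C\in\mathcal S$. Since $\gamma_{\min}\ge2\zeta$, we have $\frac12|\gamma_k^\star|\le|\hg_k|\le\frac32|\gamma_k^\star|$ for all $k$.

\subsection{Conditions on the ratio estimates}
For $j\in C$, \eqref{eq:decomp} gives $|r_j-b^\star|\le\zeta/|\hg_j|\le2\zeta/\gamma_{\min}$. Hence $|\hg_i||r_j-r_k|\le6R\zeta$ for $i,j,k\in C$, which is (I1).

If $c_k\ne c$, then $|r_k-b^\star|\ge\frac23|c_k-c|-\zeta/|\hg_k|$. For $j\in C$ it follows that
\[
\min(|\hg_j|,|\hg_k|)\,|r_j-r_k|\ge\frac{\Delta^\star}3-2\zeta\ge\frac{\Delta^\star}4 .
\]
The last step uses $96\zeta\le\lambda_-\le\lambda_+\le\Delta^\star$. This is (I3).

\subsection{Conditions on the oracle fit}
By \eqref{eq:fit} and \eqref{eq:decomp},
\[
g_C^C=He_C-H\hg_C\,\frac{\hg_C^\top He_C}{\norm{\hg_C}_H^2},\qquad h^C=\Omega_{WC}\,g_C^C .
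\]
Thus, in any window, every entry of $g^C_C$ and of $h^C$ has the form $a^\top g_C^C$ with $a\in\mathcal A$. Assumption~\ref{ass:prob}(iii) gives
\[
\norm{\hg_C}_H\ge\sqrt{m/\Lambda}\,\frac{\gamma_{\min}}2\ge\sigma\sqrt{m/n}\,(s+\sqrt L/s).
\]
Since $s\ge1$ and $1\le m\le L$, we obtain
\[
\frac q{\norm{\hg_C}_H}\le\frac{\sqrt m+s}{s\sqrt m}\le2,\qquad
\frac{q^2}{\norm{\hg_C}_H}\le\frac{2\sigma s}{\sqrt n}\cdot\frac{m+s^2}{\sqrt m\,(s^2+\sqrt L)}\le\frac{2\sigma s}{\sqrt n}.
\]
Writing $\hg_C=\gamma_C^\star+\tilde e_C$ and using $\norm{\gamma_C^\star}_H\le\norm{\hg_C}_H+q$ yields
\[
|\hg_C^\top He_C|\le(\norm{\hg_C}_H+q)\frac{\sigma s}{\sqrt n}+q^2\le5\norm{\hg_C}_H\frac{\sigma s}{\sqrt n}.
\]
By Cauchy--Schwarz, every $a\in\mathcal A$ therefore satisfies
\[
|a^\top g_C^C|\le6\norm a_H\frac{\sigma s}{\sqrt n}\le6\zeta\le\eta .
\]
This is (I2), and the proof of Lemma~\ref{lem:prob} is complete. \qed

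\begin{thebibliography}{99}

\bibitem[Alberding and Breheny(2026)]{ab2026}
S.~Y. Alberding and P.~Breheny. A novel approach to instrumental variable estimation: TEAM-IV. arXiv:2607.28289, 2026.

\bibitem[Breheny and Huang(2011)]{breheny2011}
P.~Breheny and J.~Huang. Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection. \emph{Ann. Appl. Stat.}, 5:232--253, 2011.

\bibitem[Deaner(2026)]{deaner2026}
B.~Deaner. On instrument selection under heterogeneity. arXiv:2612.14104, 2026.

\bibitem[Feng and Zhang(2019)]{feng2019}
L.~Feng and C.-H. Zhang. Sorted concave penalized regression. \emph{Ann. Statist.}, 47:3069--3098, 2019.

\bibitem[Guo et~al.(2018)]{guo2018}
Z.~Guo, H.~Kang, T.~T. Cai, and D.~S. Small. Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B}, 80:793--815, 2018.

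\bibitem[Hsu et~al.(2012)]{hsu2012}
D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17(52):1--6, 2012.

\bibitem[Kang et~al.(2016)]{kang2016}
H.~Kang, A.~Zhang, T.~T. Cai, and D.~S. Small. Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Amer. Statist. Assoc.}, 111:132--144, 2016.

\bibitem[Lin et~al.(2024)]{lin2024}
Y.~Lin, F.~Windmeijer, X.~Song, and Q.~Fan. On the instrumental variable estimation with many weak and invalid instruments. \emph{J. R. Stat. Soc. B}, 86:1068--1088, 2024.

\bibitem[Loh and Wainwright(2015)]{loh2015}
P.-L. Loh and M.~J. Wainwright. Regularized $M$-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.}, 16:559--616, 2015.

\bibitem[Loh and Wainwright(2017)]{loh2017}
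P.-L. Loh and M.~J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.}, 45:2455--2482, 2017.

\bibitem[She and Owen(2011)]{she2011}
Y.~She and A.~B. Owen. Outlier detection using nonconvex penalized regression. \emph{J. Amer. Statist. Assoc.}, 106:626--639, 2011.

\bibitem[Varah(1975)]{varah1975}
J.~M. Varah. A lower bound for the smallest singular value of a matrix. \emph{Linear Algebra Appl.}, 11:3--5, 1975.

\bibitem[Wang et~al.(2026)]{wang2026}
Y.~Wang, C.~Li, S.~Yu, and L.~Wang. Causal learning with invalid instruments for high-dimensional imaging responses. arXiv:2611.13187, 2026.

\bibitem[Windmeijer et~al.(2021)]{windmeijer2021}
F.~Windmeijer, X.~Liang, F.~P. Hartwig, and J.~Bowden. The confidence interval method for selecting valid instrumental variables. \emph{J. R. Stat. Soc. B}, 83:752--776, 2021.

\bibitem[Zhang(2010)]{zhang2010}
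C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.}, 38:894--942, 2010.

\bibitem[Zhang and Zhang(2012)]{zhangzhang2012}
C.-H. Zhang and T.~Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.}, 27:576--593, 2012.

\end{thebibliography}

\end{document}
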